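\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=7in,textheight=25cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\bibpunct{(}{)}{;}{a}{,}{,}
\def\ppn{\vskip 6pt \noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Xs}{\mathfrak{X}}
\newcommand{\Ys}{\mathfrak{Y}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\DD}{\bm{\Delta}_{XY}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}
\title{Measuring margin-free dependence under the data processing inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
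\maketitle

\begin{abstract}
\noindent \cite{G23} represents the dependence of a positive contingency table by a vector of log odds ratios, and measures it by the Euclidean length of that vector. That length can be increased by adding noise to a variable. This paper asks which notions of length cannot. For two variables the answer is complete, and requires neither continuity nor convexity: they are the homogeneous non-decreasing functions of one explicit sequence, the largest `cyclic' log odds ratios of orders $2,3,4,\ldots$ Once calibrated, all lie between the largest ordinary log odds ratio and twice that value. For $m$ variables, every such length that is convex and additive comes from a measure-preserving action of the free group on $m-1$ generators. For $m=3$, the largest odds ratios of all finite patterns no longer determine these measures, as a consequence of the failure of the Aldous--Lyons conjecture.
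\end{abstract}

\section{Introduction}\label{sec:intro}

What is left of a joint distribution when its margins are set aside? \cite{G23} calls this its dependence, and argues that two distributions have the same dependence when their densities differ by a positive factor $\alpha(x)\beta(y)$. On a given support, the dependence is then a vector $\DD$ of contrasts of the log-density. To measure the strength of dependence is to assign a size to that vector. For tables without zeros he proposes an increasing function of $\|\DD\|_2$, in the tradition of \cite{Altham70} and \cite{Egozcue15}.

\ppn Another common demand on a dependence measure is the \emph{data processing inequality}: merging categories of a variable, or misclassifying them at random, should not strengthen the dependence \citep{Kinney14,GL22}. The norm $\|\DD\|_2$ does not comply. Merely recording the roll of an independent die together with $X$ multiplies it by $\sqrt 6$. It is not obvious what should replace it, because $\DD$ is linear in the log-probabilities, whereas noise acts linearly on the probabilities. Hence our question: \emph{which ways of assigning a size to $\DD$ satisfy the data processing inequality?}

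\ppn One answer is classical. The largest log odds ratio of a table is the projective diameter of \cite{Birkhoff57}, which positive matrices do not increase. The closest converse that we know is due to \cite{KP82}: a projective metric contracted by all positive linear maps is an increasing function of Hilbert's metric. In the present language, that concerns tables with two columns. Characterisations of additive divergences \citep{Mu21} and of the large-sample order between experiments \citep{Farooq24} allow only one of the variables to be processed. Other results are negative. \cite{Negri15} show that continuous margin-free measures are incompatible with a different monotonicity axiom, based on transfers of mass, and \cite{Kong26} shows that data processing across table sizes rules out smoothness up to the boundary of the simplex. We know of no classification of margin-free measures under processing of both variables.

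\ppn Section \ref{sec:heur} makes the question precise. Section \ref{sec:two} answers it for two variables, where Birkhoff's diameter turns out to be the first term of an infinite sequence of coefficients which is complete and has no redundant term (Theorem \ref{thm:main}). Section \ref{sec:multi} classifies the convex measures for any number of variables (Theorem \ref{thm:rep}) and shows that the natural analogue of that sequence is incomplete for three (Theorem \ref{thm:AL}). Section \ref{sec:ccl} concludes. Proofs are in the Appendix.

\section{Heuristic}\label{sec:heur}

Fix $m\geq 2$. A \emph{table} is a real array $c$ on a product $\Xs_1\times\cdots\times\Xs_m$ of non-empty finite sets, its \emph{format}. It stands for the distribution proportional to $e^{c}$. For $m=2$, the vector $\DD$ is a system of linear coordinates for $c$ modulo the arrays $\alpha_1(x)+\alpha_2(y)$. So a function of $\DD$ is a function of $c$ that ignores such arrays. The least one can ask of a size is that multiplying all log odds ratios by $t$ multiplies it by $|t|$.

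\begin{definition}\label{def:adm}
An {\bf admissible gauge} is a real function $N$, defined on the $m$-way tables of all formats, such that:
\begin{itemize}
\item[\textup{(M)}] $N(c+\sum_j\alpha_j(x_j))=N(c)$ for all functions $\alpha_j:\Xs_j\to\R$;
\item[\textup{(H)}] $N(tc)=|t|\,N(c)$ for all $t\in\R$;
\item[\textup{(P)}] $N$ does not increase when one variable is passed through a Markov kernel with finitely many outputs (outputs of probability zero being discarded).
\end{itemize}
\end{definition}

\noindent A strictly increasing recalibration, say to $[0,1)$, has no effect on (P), so we ignore it for now. We call $N$ \emph{convex} if it is convex on each format, where it is then a seminorm. We call it \emph{additive} if $N(c\oplus c')=N(c)+N(c')$. Here $(c\oplus c')((x_j,x'_j)_j)=c(x)+c'(x')$ describes two independent vectors paired coordinate by coordinate.

\begin{example}{\bf Euclidean norm.} The norm $\|\DD\|_2$ satisfies (M) and (H). It violates (P) even within one format, so no normalisation by the table size can help. The table with rows $(0,0,0)$ and $(0,s,1)$ has $\|\DD\|_2^2=(1-s+s^2)/3$. Take $s=1/2$, with margins that make the middle column very rare. Merge that column into the first, and split the result in two at random. The new dependence is arbitrarily close to that for $s=0$, so $\|\DD\|_2^2$ has grown from $1/4$ to almost $1/3$. \qed
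\end{example}

\begin{example}{\bf Largest log odds ratio.} Let $\LL(c)=\max\{c(x,y)+c(x',y')-c(x,y')-c(x',y)\}$. Mixing rows cannot widen the range of the ratio between two columns of probabilities, and vice versa. Hence $\LL$ is admissible. \qed
\end{example}

\begin{example}{\bf A longer odds ratio.} For $3\times3$ tables with an empty diagonal, \citet[Section 4.3.1]{G23} is led to the ratio $p_{01}p_{12}p_{20}/(p_{02}p_{10}p_{21})$. In a positive table this is a product of two ordinary odds ratios, and seems to bring nothing new. Yet each row and each column occurs once in the numerator and once in the denominator, which is all that the previous example used. The maximum of its logarithm over all choices of three rows and three columns is thus admissible too. We shall see that it is not a function of $\LL$. \qed
\end{example}

\section{Two variables}\label{sec:two}

\subsection{Framework}

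Single out one variable. Call its values $x$ the rows, and the joint values $y$ of the other variables the columns. Set
\[ d_c(y,y')=\max_x\,\{c(x,y)-c(x,y')\}. \]
This function vanishes for $y=y'$ and satisfies the triangle inequality, but need be neither symmetric nor non-negative. A kernel acting on the rows does not increase it. The following converse is the basis of the whole paper.

\begin{lemma}\label{lem:key}
Let $N$ be admissible, and suppose that $m=2$ or that $N$ is convex. If $c$ and $c'$ have the same set of columns and $d_{c'}\leq d_c$, then $N(c')\leq N(c)$.
\end{lemma}

\noindent In particular $N$ does not increase when categories are deleted or repeated, that is, when $c$ is replaced by a \emph{pull-back} $c(g_1(\cdot),\ldots,g_m(\cdot))$ along arbitrary maps $g_j$. For the rest of this section $m=2$.

\subsection{Cyclic odds ratios}

For $k\geq1$, with indices read modulo $k$, define the \emph{cyclic coefficient}
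\begin{equation}\label{eqn:kappa}
\kappa_k(c)=\frac1k\max_{(x_i),(y_i)}\log\frac{p_{x_1y_1}p_{x_2y_2}\cdots p_{x_ky_k}}{p_{x_1y_2}p_{x_2y_3}\cdots p_{x_ky_1}}=\frac1k\max_{(y_i)}\sum_{i=1}^k d_c(y_i,y_{i+1}),
\end{equation}
where $p=e^c$ and repetitions are allowed. Thus $\kappa_1=0$ and $\kappa_2=\LL/2$. In general $k\kappa_k$ is the largest diagonal entry of the $k$th max-plus power of the matrix $d_c$, so it is easy to compute. Put $\kappa_\infty=\sup_k\kappa_k$ and $\KK=\{2,3,\ldots,\infty\}$.

\begin{proposition}\label{prop:basic}
Each $\kappa_k$, $k\in\KK$, is an admissible, convex and additive gauge, and is unchanged by transposition. Moreover
\begin{equation}\label{eqn:rate}
(1-2/k)\,\kappa_\infty\leq\kappa_k\leq\kappa_\infty,
\end{equation}
and $\kappa_\infty(c)$ is the minimum of $\log(\max p/\min p)$ over all distributions $p$ with the same dependence as $c$.
\end{proposition}

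\noindent The last assertion is the classical formula of \cite{DS51} for the uniform approximation of $c$ by sums $\alpha_1(x)+\alpha_2(y)$.

\subsection{A universal representation of admissible gauges}

\begin{theorem}\label{thm:main}
For two-way tables $c$ and $c'$ of any formats, the following are equivalent:
\begin{enumerate}
\item $N(c')\leq N(c)$ for every admissible gauge $N$;
\item $\kappa_k(c')\leq\kappa_k(c)$ for every integer $k\geq2$.
\end{enumerate}
Hence the admissible gauges are exactly the functions $\Phi(\kappa_2,\kappa_3,\ldots)$, with $\Phi$ non-decreasing and positively homogeneous on the set of attainable sequences.
\end{theorem}

\noindent The proof borrows two ideas from other fields. The marker construction of \cite{Krieger82}, used much as in \cite{Boyle83}, turns the inequalities between cycles into a local rule that translates sequences of columns of $c'$ into sequences of columns of $c$. The window of that rule is then shortened one site at a time, as in the lower bound of \cite{Linial92} for distributed colouring. Lemma \ref{lem:key} shows that the shortening costs nothing.

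\ppn Definition \ref{def:adm} does not ask $N$ to treat $X$ and $Y$ symmetrically, but by the theorem it must. Let $I_R$ be the $R\times R$ table $\one_{\{x=y\}}$. Call $N$ \emph{calibrated} if $N(I_2)=2$, so that $N$ is the absolute log odds ratio on $2\times2$ tables.

\begin{corollary}\label{cor:two}
Every non-zero admissible gauge is a positive multiple of a calibrated one. Every calibrated one satisfies
\[ \LL\leq N\leq2\LL, \]
with $N=\LL$ when one of the variables is binary. The constant $2$ is attained by $N=3\kappa_3$ on a $3\times3$ table.
\end{corollary}

\begin{corollary}\label{cor:add}
The additive admissible gauges are exactly the functions
\begin{equation}\label{eqn:mix}
N=\sum_{k\in\KK}w_k\kappa_k,\qquad w_k\geq0,\quad\sum_{k\in\KK}w_k<\infty,
\end{equation}
and $N$ determines the weights. The convex admissible gauges are exactly the finite-valued suprema of such functions.
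\end{corollary}

\subsection{Particular cases}

\begin{example}\label{ex:agree}{\bf Agreement tables.} For $I_R$ we have $d(y,y')=\one_{\{y\neq y'\}}$. Every cycle of length at least $2$ can be properly coloured with three colours, so $\kappa_k(I_R)=1$ for all $k\in\KK$ and $R\geq3$. In contrast $k\kappa_k(I_2)=2\lfloor k/2\rfloor$. An admissible gauge may therefore distinguish two categories from three, but it must satisfy $N(I_3)=N(I_4)=\cdots$. \qed
\end{example}

\begin{example}\label{ex:irred}{\bf No coefficient is redundant.} For $k\geq2$, take directed cycles of lengths $k,\ldots,2k-1$ with one common vertex. This graph has a closed walk of length $j\geq 1$ if and only if $j\geq k$. Let $d$ equal $2$ on its arcs, $1$ on all other pairs of distinct vertices, and $0$ on the diagonal. As $d$ satisfies the triangle inequality, the table $c_k(x,y)=d(y,x)$ has $d_{c_k}=d$. Thus $j\kappa_j(c_k)=2j-\one_{\{j<k\}}$ for $j\geq2$. The tables $c_k$ and $c_{k+1}$ differ in $\kappa_k$ and in no other coefficient. \qed
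\end{example}

\subsection{Arbitrary bivariate distributions}

The coefficients have a meaning for variables of any nature. Let $(X_i,Y_i)$, $i\in\Z/k\Z$, be independent with law $\pi$. Let $P_k$ be the law of this sample and $Q_k$ the law of the mismatched sample $(X_i,Y_{i-1})_i$. Then
\[ \kappa_k(\pi)=\tfrac1k\log\inf\{C:P_k\leq CQ_k\}\in[0,\infty] \]
extends (\ref{eqn:kappa}). A \emph{quantisation} of $\pi$ is obtained by grouping the values of each variable into finitely many sets of positive probability. As is usual for mutual information, we extend a calibrated $N$ by taking the supremum over all quantisations. One with an empty cell counts as $+\infty$.

\begin{proposition}\label{prop:gen}
Let $N$ be admissible and calibrated. Then $2\kappa_2(\pi)\leq N(\pi)\leq4\kappa_2(\pi)$. If $\kappa_k(\pi')\leq\kappa_k(\pi)$ for all integers $k\geq2$, then $N(\pi')\leq N(\pi)$. In particular, the extension depends only on the dependence of $\pi$ and satisfies the data processing inequality.
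\end{proposition}

\noindent So $\tanh(N/4)$ extends the absolute value of Yule's colligation coefficient, and satisfies postulates (A)--(F) of \cite{Renyi59}. It equals $1$ whenever the odds ratios are unbounded, as in a correlated Gaussian vector. Postulate (G), which asks for the value $|\rho|$ there, cannot be met by any function of the dependence alone. Indeed, if $X\sim\mathcal N(0,\sigma^2)$ and $Y|X\sim\mathcal N(X,1)$, the dependence is the same for all $\sigma$ \citep[Corollary 3.1]{G23}, while $\rho$ runs through $(0,1)$.

\section{Three or more variables}\label{sec:multi}

\subsection{Shuffles}

The ratio in (\ref{eqn:kappa}) compares the likelihood of a sample with its likelihood after the values of $Y$ have been permuted. With $m$ variables, each may be permuted in its own way. We also allow the sample to be indexed by a probability space.

\ppn A \emph{shuffle} is a tuple $T=(T_1,\ldots,T_m)$ of invertible measure-preserving maps of a standard probability space $(\Omega,\mu)$, with $T_1$ the identity. Equivalently, it is a measure-preserving action of the free group $F_{m-1}$. Define
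\begin{equation}\label{eqn:kappaT}
\kappa_T(c)=\sup_{f_j:\Omega\to\Xs_j}\int\{c(f_1,\ldots,f_m)-c(f_1\circ T_1,\ldots,f_m\circ T_m)\}\diff\mu,
\end{equation}
the supremum being over measurable \emph{labellings} $f_j$. Statistics of labellings of this kind underlie the theory of weak containment of actions \citep{Kechris10,AE11}.

\ppn A shuffle is \emph{finite} if $\mu$ is uniform on a finite set, of size $k$ say. Then $k\kappa_T$ is the largest log odds ratio of the pattern $T$. Every ratio of two products of cell probabilities in which each category occurs equally often above and below has such a pattern. Call a function of $c$ \emph{even} if it is unchanged by $c\mapsto-c$. For $m\geq3$ we do not take this for granted in (\ref{eqn:kappaT}), since $\kappa_T(-c)=\kappa_{T^{-1}}(c)$ with $T^{-1}=(T_j^{-1})_j$.

\begin{theorem}\label{thm:rep}
Let $m\geq2$.
\begin{enumerate}
\item The convex admissible gauges are exactly the finite-valued even functions that are suprema of functions $\lambda\kappa_T$, with $\lambda\geq0$ and $T$ a shuffle.
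\item Those that are also additive are exactly the even functions of the form $\lambda\kappa_T$.
\end{enumerate}
\end{theorem}

\subsection{Finite patterns are not enough}

For two variables, Theorem \ref{thm:main} says that the finite shuffles determine every admissible gauge. One would expect the same in general, with infinite shuffles arising only as limits, like $\kappa_\infty$. This is false.

\begin{theorem}\label{thm:AL}
There exist three-way tables $c_0,c_1$ and an admissible, convex and additive gauge $N$ such that
\[ \kappa_S(c_0)=\kappa_S(c_1)\ \text{ for every finite shuffle }S,\qquad\text{but}\qquad N(c_0)<N(c_1). \]
\end{theorem}

\noindent The proof rests on one deep result, which we now state. The \emph{stabiliser law} of a measure-preserving action of a free group $F$ is the law of the random subgroup $\{g:g\omega=\omega\}$, viewed as a point of the compact space $\{0,1\}^F$. \cite{BCLV24} and \cite{BCV25} disproved the Aldous--Lyons conjecture by showing that, for some finite $r$, there is a conjugation-invariant law on the subgroups of $F_r$ which is not a weak limit of stabiliser laws of finite actions. Every conjugation-invariant law is the stabiliser law of some action \citep{AGV14}. Thus:
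\begin{quote}
(AL)\quad For some finite $r\geq1$, there is a measure-preserving action of $F_r$ whose stabiliser law is not a weak limit of stabiliser laws of actions on finite sets with uniform measure.
\end{quote}
Our part is to encode the obstruction in a pair of contingency tables. We do not obtain them explicitly.

\section{Conclusion}\label{sec:ccl}

If dependence is the vector $\DD$ and its strength is a size of that vector, the data processing inequality leaves a precisely described freedom. For two variables one may choose a non-decreasing homogeneous function of the cyclic coefficients, and nothing else. After calibration, the choice matters by a factor of at most $2$. For three variables, the largest odds ratios of finite patterns do not determine even the additive measures.

\ppn The results concern sizes, in the sense of (H), and that assumption cannot be dropped. The logarithm of the rank of $e^c$ satisfies (M) and (P) and is additive, yet it separates the tables $I_R$, $R\geq3$, of Example \ref{ex:agree}. We have not classified such non-homogeneous measures, nor the non-convex gauges for $m\geq3$.

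{\footnotesize
\setlength{\bibsep}{0pt}
}

\appendix
\section{Proofs of the main results}

We use two standard facts.

\ppn \emph{Potentials.} Suppose that every closed walk in a finite directed graph with arc weights $w$ has mean weight at most $\lambda$. Then there is a function $\beta$ with $w(s,s')\leq\lambda+\beta(s)-\beta(s')$ on every arc. Indeed, let $\beta(s)$ be the supremum of $\sum(w-\lambda)$ over all walks from $s$, including the empty one. It is finite because cycles can be removed without loss.

\ppn \emph{Colourings.} A Borel graph with degrees at most $q-1$ has a Borel proper colouring with $q$ colours \citep{KST99}.

\subsection*{Proof of Lemma \ref{lem:key}}

A matrix $A$ with positive entries is a Markov kernel times a positive diagonal matrix. So (M) and (P) give, with exponentials and logarithms taken entrywise,
\begin{equation}\label{eqn:pos}
N(\log(Ae^{c}))\leq N(c).
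\end{equation}
Let $\Xs$ and $\Ys$ be the sets of rows and columns of $c$, and let $\bar c(y)$ be the mean of column $y$. Fix $\theta\in(0,1)$ and put $g(u,y)=\theta c'(u,y)+(1-\theta)\bar c(y)$. Call two columns of $c$ equivalent if they differ by a constant, and let $\Ys_0$ be a set of representatives. For distinct $z,y\in\Ys_0$ we have $\bar c(z)-\bar c(y)<d_c(z,y)$. Hence, for all $u$,
\begin{equation}\label{eqn:strict}
g(u,z)-g(u,y)<d_c(z,y).
\end{equation}
For $t>0$, $z\in\Ys_0$ and $y\in\Ys$, set
\[ K_t(z,y)=\Big(\frac1{|\Xs|}\sum_xe^{tc(x,z)}e^{-tc(x,y)}\Big)^{-1}. \]
By (H) and (\ref{eqn:pos}), $N(\log K_t)=N(-\log K_t)\leq N(-tc)=tN(c)$. Also $K_t(z,z)=1$ and $K_t(z,y)\leq|\Xs|e^{-td_c(z,y)}$. By (\ref{eqn:strict}), the matrix $M_u(z,y)=e^{t(g(u,z)-g(u,y))}K_t(z,y)$ on $\Ys_0\times\Ys_0$ tends to the identity as $t\to\infty$. So for large $t$ the equations $\sum_zs_u(z)M_u(z,y)=1$, $y\in\Ys_0$, have a positive solution $s_u$ for each $u$. This reads
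\[ e^{tg(u,y)}=\sum_{z\in\Ys_0}s_u(z)e^{tg(u,z)}K_t(z,y),\qquad y\in\Ys_0. \]
If $c(\cdot,y')=c(\cdot,y)+\delta$, then $d_{c'}\leq d_c$ forces $c'(\cdot,y')=c'(\cdot,y)+\delta$. Replacing $y$ by $y'$ thus multiplies both sides by $e^{t\delta}$, and the identity holds on all of $\Ys$. Now (\ref{eqn:pos}) gives $tN(g)\leq N(\log K_t)\leq tN(c)$.

\ppn Finally $N(g)\to N(c')$ as $\theta\to1$. For $m=2$ this is because $N(g)=\theta N(c')$. For convex $N$ it follows from continuity. \qed

\subsection*{Proof of Proposition \ref{prop:basic}}

For finite $k$, $\kappa_k$ is a maximum of linear forms that vanish on the arrays $\alpha_1(x)+\alpha_2(y)$. Reversing the cycle shows that this set of forms is preserved by a change of sign and by transposition. This gives (M), (H), convexity and symmetry. Kernels on the rows do not increase $d_c$, which gives (P) for the rows and, by symmetry, for the columns. Additivity follows from $d_{c\oplus c'}((y,v),(y',v'))=d_c(y,y')+d_{c'}(v,v')$.

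\ppn The number $\lambda=\kappa_\infty(c)$ is the largest mean $d_c$-weight of a closed walk, and is attained on a simple cycle. Subtracting a potential $\beta(y)$ from $c$, we may assume $d_c\leq\lambda$. Since $d_c(y,y')+d_c(y',y)\geq0$, we then have
\begin{equation}\label{eqn:normal}
|d_c|\leq\lambda,\qquad d_c(\zeta_i,\zeta_{i+1})=\lambda\quad(i\in\Z),
\end{equation}
where $\zeta$ runs periodically through an optimal cycle. The closed walk $\zeta_1,\ldots,\zeta_k,\zeta_1$ has weight at least $(k-2)\lambda$. This proves (\ref{eqn:rate}), and $\kappa_\infty=\lim\kappa_k$ inherits the properties above. Under (\ref{eqn:normal}) each row has range at most $\lambda$, so subtracting the row minima puts all entries in $[0,\lambda]$. Conversely, $\kappa_k(c)\leq\max c-\min c$ for every table. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Write $c'\preceq c$ for statement 1. It implies statement 2 by Proposition \ref{prop:basic}, and the last assertion follows from the equivalence. So assume statement 2. Let $\Ys$ and $V$ be the sets of columns of $c$ and $c'$, and write $d=d_c$, $d'=d_{c'}$. We first show:
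\begin{equation}\label{eqn:goal}
\text{for every $\varepsilon>0$ there is a table $g\preceq c$ with columns $V$ and $d_g\geq d'-\varepsilon$.}
\end{equation}
This claim is unaffected by adding a function of the column to $c$ or to $c'$. So we may assume (\ref{eqn:normal}), and also $d'\leq\kappa_\infty(c')\leq\lambda$.

\ppn \emph{Step 1: a local rule.} For each $p\geq1$ choose a $p$-periodic sequence $\eta^p\in\Ys^\Z$ attaining $\kappa_p(c)$. In each shift orbit of sequences of least period $p$ in $V^\Z$, send one member to $\eta^p$ and its shifts to the corresponding shifts of $\eta^p$. This defines a map $\Psi$ on the periodic sequences that commutes with the shift.

\ppn Fix an integer $r\geq1$ with $8\lambda/r\leq\varepsilon$. For $v\in V^\Z$, the \emph{window} at site $i$ is the word $(v_{i-r},\ldots,v_{i+r})$. Call it \emph{periodic} if it has a period at most $r$. List the non-periodic words of length $2r+1$ in a fixed order. For each in turn, \emph{mark} all sites that have this window and are not within distance $r$ of a site marked at an earlier stage. If two sites at distance $p\in[1,r]$ have the same window, that window has period $p$. Therefore marks are more than $r$ apart. Also, each site with a non-periodic window is within distance $r$ of a mark.

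\ppn Define $y\in\Ys^\Z$ as follows.
\begin{itemize}
\item[(a)] If $i$ is within distance $r$ of a mark, let $j$ be the nearest mark (the left one in a tie), and put $y_i=\zeta_{i-j}$.
\item[(b)] Otherwise, the window at $i$ is periodic. Let $\tilde v\in V^\Z$ have a period at most $r$ and agree with $v$ on $[i-r,i+r]$, and put $y_i=\Psi(\tilde v)_i$.
\end{itemize}
Two sequences with periods $p,q\leq r$ that agree on $2r$ consecutive sites are equal. Indeed, the first then agrees with its own shift by $q$ on $p$ consecutive sites, hence everywhere. So $\tilde v$ is unique, and is the same for adjacent sites of type (b). The marking has finitely many stages, and the construction commutes with the shift. Hence $y_i=\phi(v_{i-R},\ldots,v_{i+R})$ for some $R$ and some $\phi:V^n\to\Ys$, where $n=2R+1$.

\ppn \emph{Step 2: its average loss.} Let $e_i=d'(v_i,v_{i+1})-d(y_i,y_{i+1})$, so that $e_i\leq2\lambda$. Partition $\Z$ into intervals, called \emph{pieces}: the sets of sites of type (a) attached to one mark, and the maximal runs of sites of type (b). Steps inside a piece of type (a) have $e_i\leq0$. Inside a piece of type (b), let $p$ be the least period of $\tilde v$. Any $p$ consecutive steps contribute at most $p\kappa_p(c')-p\kappa_p(c)\leq0$. Fewer than $p$ consecutive steps contribute at most
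\[ \sum\{\lambda-d(y_i,y_{i+1})\}\leq p\{\lambda-\kappa_p(c)\}\leq2\lambda, \]
because the summands are non-negative, and by (\ref{eqn:rate}). An interval of $\ell$ sites meets at most $\ell/r+3$ pieces of type (a), hence at most $2\ell/r+7$ pieces. The sum of the $e_i$ over its steps is thus at most $4\lambda(2\ell/r+7)$. For periodic $v$, the mean of $e_i$ over a period is therefore at most $8\lambda/r\leq\varepsilon$.

\ppn Consider the graph on $V^n$ with an arc from $s=(v_0,\ldots,v_{n-1})$ to $s'=(v_1,\ldots,v_n)$ for each $(v_0,\ldots,v_n)$, of weight $d'(v_0,v_1)-d(\phi(s),\phi(s'))$. Its closed walks correspond to periodic sequences, so have mean weight at most $\varepsilon$. Take a potential $\beta$, and let $g(x,s)=c(x,\phi(s))+\beta(s)$. Then $g\preceq c$ by Lemma \ref{lem:key} and (M), and
\begin{equation}
d_g\big((v_0,\ldots,v_{n-1}),(v_1,\ldots,v_n)\big)\geq d'(v_0,v_1)-\varepsilon\qquad\text{for all }v_0,\ldots,v_n\in V. \tag{$*_n$}
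\end{equation}

\ppn \emph{Step 3: shortening the window.} Write $g^\dagger$ for minus the transpose of $g$. If $N$ is admissible, so is $g\mapsto N(g^\dagger)$. Hence $\dagger$ preserves the relation $\preceq$.

\ppn Suppose that a table $g$ with columns $V^n$ satisfies $(*_n)$, where $n\geq2$. Define
\[ h(t,s)=\min_{v\in V}d_g\big(s,(t,v)\big),\qquad t\in V^{n-1},\ s\in V^n. \]
The triangle inequality gives $d_h\leq d_g$, so $h\preceq g$ by Lemma \ref{lem:key}, and $h^\dagger\preceq g^\dagger$. Let $s=(v_0,\ldots,v_{n-1})$, and let $t$ and $t'$ be obtained by deleting its last and its first letter, respectively. Then $h(t,s)\leq d_g(s,s)=0$, while $h(t',s)\geq d'(v_0,v_1)-\varepsilon$ by $(*_n)$. Therefore
\[ d_{h^\dagger}(t,t')\geq h(t',s)-h(t,s)\geq d'(v_0,v_1)-\varepsilon, \]
that is, $h^\dagger$ satisfies $(*_{n-1})$. Apply this $2R$ times to the table of Step 2. The daggers cancel in pairs, and we obtain (\ref{eqn:goal}).

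\ppn \emph{Step 4: conclusion.} Now centre each column of $c'$, and keep one copy of each distinct column. By (M) and Lemma \ref{lem:key} this changes no admissible gauge. Afterwards $d'(v,v')>0$ for $v\neq v'$. Given $\theta\in(0,1)$, choose $\varepsilon$ so that $\theta d'\leq d'-\varepsilon$ off the diagonal. The table $g$ of (\ref{eqn:goal}) then has $d_{\theta c'}\leq d_g$. So $\theta N(c')\leq N(g)\leq N(c)$ for every admissible $N$. Let $\theta\to1$. \qed

\subsection*{Proof of Corollary \ref{cor:two}}

Alternating between two columns gives $k\kappa_k\geq\lfloor k/2\rfloor\LL$, with equality if there are only two columns (or two rows). A cyclic log odds ratio equals
\[ \sum_{i=2}^k\{c(x_i,y_i)-c(x_i,y_{i+1})-c(x_1,y_i)+c(x_1,y_{i+1})\}, \]
so $k\kappa_k\leq(k-1)\LL\leq2\lfloor k/2\rfloor\LL$. By Example \ref{ex:agree} and Theorem \ref{thm:main}, $\frac12\LL(c)N(I_2)\leq N(c)\leq\LL(c)N(I_2)$, with equality on the left in the binary case. The theorem also gives $N(I_2)\geq N(0)=0$. Finally $3\kappa_3$ is calibrated, and the table $c(x,y)=(x-y)\bmod3\in\{0,1,2\}$ has $d_c(y,y')=(y'-y)\bmod3$. Thus $\LL(c)=3$ and $3\kappa_3(c)=6$. \qed

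\subsection*{Proof of Corollary \ref{cor:add}}

The functions described have the stated properties by Proposition \ref{prop:basic}. Conversely, let $N$ be admissible, and additive or convex. In both cases $N(c\oplus c')\leq N(c)+N(c')$, since $c\oplus c'$ is a sum of pull-backs of $c$ and $c'$.

\ppn View $\KK$ as a one-point compactification. By (\ref{eqn:rate}), $\kappa(c)=(\kappa_k(c))_k$ belongs to $C(\KK)$. For $f\in C(\KK)$ let $\Phi(f)=\inf\{N(c):\kappa(c)\geq f\}$. This is non-negative, and finite because $\kappa(I_3)\equiv1$. It is sublinear, it vanishes for $f\leq0$, and $\Phi(\kappa(c))=N(c)$ by Theorem \ref{thm:main}. The linear forms below $\Phi$ are therefore positive. They form a weak$^*$ compact set $\mathcal W$ of finite measures on $\KK$. By Hahn--Banach, $N(c)=\max_{w\in\mathcal W}\sum_kw_k\kappa_k(c)$.

\ppn If $N$ is additive, a maximiser for $c_1\oplus\cdots\oplus c_n$ is a maximiser for each $c_i$. By compactness one $w$ is a maximiser for all tables, which is (\ref{eqn:mix}). Example \ref{ex:irred} gives $w_k=k\{N(c_k)-N(c_{k+1})\}$ for finite $k$, and then $N(I_3)$ determines $w_\infty$. \qed

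\subsection*{Proof of Proposition \ref{prop:gen}}

The inequality $P_k\leq CQ_k$ can be checked on measurable rectangles. So $\kappa_k(\pi)$ is the supremum of $\kappa_k$ over the quantisations of $\pi$. A quantisation with an empty cell has $\kappa_2=\infty$. Corollary \ref{cor:two} now gives the bounds on $N(\pi)$.

\ppn For the comparison we may assume $\kappa_2(\pi)<\infty$. Then all quantisations of $\pi$ and $\pi'$ are positive, and $\lambda=\sup_k\kappa_k(\pi)\leq2\kappa_2(\pi)$ is finite. Given $\theta\in(0,1)$, choose a quantisation $c$ of $\pi$ with $\kappa_\infty(c)\geq\sqrt\theta\,\lambda$. By (\ref{eqn:rate}), $\kappa_k(c)\geq\theta\kappa_k(\pi)$ whenever $1-2/k\geq\sqrt\theta$. Refining $c$ secures this for the finitely many other $k$ as well. By Theorem \ref{thm:main}, every quantisation $c'$ of $\pi'$ has $\theta N(c')\leq N(c)\leq N(\pi)$. Let $\theta\to1$.

\ppn Multiplying $\pi$ by $\alpha(x)\beta(y)$ multiplies $P_k$ and $Q_k$ by the same positive function. Processing a variable applies the same kernel to both. The last assertion follows. \qed

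\subsection*{Proof of Theorem \ref{thm:rep}}

Each $\kappa_T$ is sublinear and additive, and satisfies (M) because the $T_j$ preserve $\mu$. To check (P) for variable $j$, take its values as rows and fix the labellings $f_i$, $i\neq j$. Change variables by $T_j$ in the second term of (\ref{eqn:kappaT}). The supremum over $f_j$ is then $\int d_c(y,y')\diff\mu$, with $y=(f_i)_{i\neq j}$ and $y'=(f_i\circ T_iT_j^{-1})_{i\neq j}$. Kernels on the rows do not increase it. So the functions described in the theorem have the stated properties.

\ppn Conversely, let $N$ be convex and admissible. On each format, $N$ is the support function of the compact convex symmetric set $\mathcal B=\{\gamma:\langle\gamma,c\rangle\leq N(c)\text{ for all }c\}$. Call a pair $(P,Q)$ of non-negative arrays \emph{good} if $P-Q\in\mathcal B$. Then $(Q,P)$ is good too. By (M), $P$ and $Q$ have the same one-way margins.

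\ppn \emph{Step 1: splitting a variable.} Let $(P,Q)$ be good, with rows $\Xs$ and columns $\Ys$. Take $\Xs\times\Ys$ as a new set of rows, and put $P'((x,z),y)=P(x,y)\one_{\{z=y\}}$. Let $\mathcal Q$ be the compact convex set of non-negative arrays $Q'$ with $\sum_zQ'((x,z),y)=Q(x,y)$. We claim that $(P',Q')$ is good for some $Q'\in\mathcal Q$.

\ppn Given $c'$ on the new format, let $c(x,y)=\max_zc'((x,z),y)$. Then $d_c\leq d_{c'}$, so $N(c)\leq N(c')$ by Lemma \ref{lem:key}. Also $\langle P',c'\rangle\leq\langle P,c\rangle$ and $\max_{Q'\in\mathcal Q}\langle Q',c'\rangle=\langle Q,c\rangle$. Hence
\[ \min_{Q'\in\mathcal Q}\langle P'-Q',c'\rangle\leq\langle P-Q,c\rangle\leq N(c'). \]
The compact convex sets $P'-\mathcal Q$ and $\mathcal B$ cannot be strictly separated, so they meet. This proves the claim. The new pair projects onto the old one, and under $P'$ the row determines the column. By symmetry, the same can be achieved for $Q$ in place of $P$.

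\ppn \emph{Step 2: one table.} Fix $c$. We construct $\lambda$ and $T$ with $\lambda\kappa_T\leq N$ everywhere and equality at $c$. If $N(c)=0$, take $\lambda=0$. Otherwise choose $\gamma\in\mathcal B$ with $\langle\gamma,c\rangle=N(c)$, and start from the good pair $(\gamma^+,\gamma^-)$. Let $\lambda>0$ be the mass of either member. Apply Step 1 repeatedly, so that each variable is split infinitely often for each member of the pair.

\ppn Let $\Omega_j$ be the inverse limit of the successive sets of categories of variable $j$, and $\Omega=\prod_j\Omega_j$. Kolmogorov's theorem gives limits $\lambda\mu$ and $\lambda\nu$ of the two members. The probability measures $\mu$ and $\nu$ have the same margins $\mu_j$. Under each of them, any one coordinate almost surely determines all the others. So the $j$th projection defines isomorphisms modulo null sets $p_j:(\Omega,\mu)\to(\Omega_j,\mu_j)$ and $q_j:(\Omega,\nu)\to(\Omega_j,\mu_j)$.

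\ppn Put $T_j=p_j^{-1}q_jq_1^{-1}p_1$. This is a shuffle of $(\Omega,\mu)$. Every labelling has the form $f_j=g_j\circ p_j$. For a table $c'$, the integral in (\ref{eqn:kappaT}) then equals
\[ \int c'\big(g_1(\omega_1),\ldots,g_m(\omega_m)\big)\diff(\mu-\nu). \]
If the $g_j$ depend only on a finite stage, this is at most $N(c')/\lambda$, because the pair at that stage is good and pull-backs do not increase $N$. Such $g_j$ are dense for convergence in measure, so $\lambda\kappa_T\leq N$. The projections to the initial stage give equality at $c$. This proves part 1.

\ppn \emph{Step 3: all tables.} Let $N$ be additive as well. Enumerate as $c_1,c_2,\ldots$ the tables with rational entries, up to relabelling. Let $(\lambda_n,T^n)$ be given by Step 2 for $c_1\oplus\cdots\oplus c_n$. By additivity, $\lambda_n\kappa_{T^n}(c_i)=N(c_i)$ for $i\leq n$.

\ppn Points fixed by all the maps of a shuffle contribute nothing to (\ref{eqn:kappaT}). Adjusting $\lambda_n$, we may assume that $T^n$ has none. Colour properly, with $2m-1$ colours, the graph joining $\omega$ to those $T^n_j\omega$ that differ from it. Use this colouring as every labelling for the table $c_*=\one_{\{x_1=\cdots=x_m\}}$ on $\{1,\ldots,2m-1\}^m$. We get $\kappa_{T^n}(c_*)\geq1$, so $\lambda_n\leq N(c_*)$.

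\ppn Let $Z$ be the compact product of the formats of all the $c_i$. Let $G_n$ be a $Z$-valued map collecting labellings for $T^n$ that are within $1/n$ of optimal for $c_1,\ldots,c_n$, and arbitrary for the other tables. The law $\nu_n$ of $(G_n(g\omega))_{g\in F_{m-1}}$ on $Z^{F_{m-1}}$ is invariant under the action $(hz)_g=z_{gh}$. Along a subsequence, $\lambda_n\to\lambda$ and $\nu_n\to\nu$ weakly. Let $T$ be the shuffle defined by this action and $\nu$.

\ppn For locally constant labellings the integrand of (\ref{eqn:kappaT}) is continuous, and its $\nu_n$-integral is at most $\kappa_{T^n}(c)$. These labellings are dense in measure, so $\lambda\kappa_T\leq N$. The coordinates at the identity element give equality at each $c_i$. By continuity, $N=\lambda\kappa_T$. \qed

\subsection*{Proof of Theorem \ref{thm:AL}}

Write a shuffle as $(\mathrm{id},a,b)$, and regard it as an action of $F_2=\langle a,b\rangle$.

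\ppn \emph{Step 1: the gauge.} We recode the action in (AL) with two generators, by a standard device. Let it have space $\Omega_0$ and generators $s_1,\ldots,s_r$. On $\Omega_0\times\Z/(2r+2)\Z$, with the second coordinate uniform, let $a(\omega,i)=(\omega,i+1)$. Let $b$ exchange $(\omega,0)$ and $(\omega,-1)$, and let
\[ b(\omega,i)=(s_i\omega,i),\qquad b(\omega,-1-i)=(s_i^{-1}\omega,-1-i),\qquad1\leq i\leq r. \]
Call this shuffle $T$. The map $(\omega,i)\mapsto(\omega,-1-i)$ conjugates $T$ to $T^{-1}$, so $\kappa_T$ is even. By Theorem \ref{thm:rep}, $N=\kappa_T$ is admissible, convex and additive.

\ppn The fixed points of $ab$ are exactly the points $(\omega,0)$, and $u_i=a^{-i}ba^i$ acts on them as $s_i$. Suppose that the stabiliser law of $T$ were a limit of those of finite actions. In these actions, the set $Z$ of fixed points of $ab$ would have density tending to $1/(2r+2)$. All but $o(|Z|)$ of its points would be mapped into $Z$ by $u_i$, as this is a condition on the stabiliser. Complete each of these partial injections to a permutation $\tau_i$ of $Z$. Any fixed word in the $\tau_i$ agrees with the same word in the $u_i$ on all but $o(|Z|)$ points of $Z$. So the stabiliser laws of $(\tau_i)$ would converge to that of $(s_i)$, contrary to (AL).

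\ppn \emph{Step 2: a separating quantity.} The closure of the set of stabiliser laws of finite actions of $F_2$ is compact, and convex by taking disjoint unions. Separate it strictly from the stabiliser law of $T$, and approximate the separating function by a locally constant one. After an affine change we obtain a ball $B\subset F_2$ of radius at least $1$ about the identity $e$, and a function $\psi$ from subsets of $B$ to $[-1,1]$, with the following property. Writing $B_\omega=\{g\in B:g\omega=\omega\}$, the integral $\int\psi(B_\omega)\diff\mu$ is positive for $T$ and at most $0$ for every finite shuffle.

\ppn For a shuffle $S$ and a measurable set $A$, let $\partial A$ be the set of $\omega$ such that $\{g\omega:g\in B\}$ meets both $A$ and its complement. Put
\[ J(S)=\sup_A\Big\{\int_A\psi(B_\omega)\diff\mu-2\mu(\partial A)\Big\}\geq0. \]
Taking the whole space gives $J(T)>0$. For finite $S$ and non-empty $A$, complete the restrictions of $a$ to $A\cap a^{-1}A$ and of $b$ to $A\cap b^{-1}A$ to permutations of $A$. This does not change $B_\omega$ for $\omega\in A\setminus\partial A$, and the new sum of $\psi(B_\omega)$ over $A$ is at most $0$. So the old sum is at most $2|\partial A|$. Hence $J(S)=0$.

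\ppn It remains to find tables such that
\begin{equation}\label{eqn:diff}
\kappa_S(c_1)-\kappa_S(c_0)=J(S)
\end{equation}
whenever $a$ and $b$ have no common fixed point in $S$. This covers $T$. It also suffices for all finite shuffles, since common fixed points contribute nothing to (\ref{eqn:kappaT}).

\ppn \emph{Step 3: local scores.} Let $\Sigma=\{1,\ldots,|B|\}\times\{0,1\}$ and $\Xs=\Sigma^B$. For $x=(\chi_g,\iota_g)_{g\in B}\in\Xs$, set
\[ h_0(x)=2\,|\{g:\chi_g\neq\chi_e\}|,\qquad h_1(x)=h_0(x)+\iota_e\,\psi(\{g:\chi_g=\chi_e\})-2\cdot\one_{\{\iota\text{ is not constant}\}}. \]
For measurable $\xi=(\chi,\iota):\Omega\to\Sigma$, write $\hat\xi(\omega)=(\xi(g\omega))_{g\in B}$. Let $H_i(S)=\sup_\xi\int h_i(\hat\xi)\diff\mu$.

\ppn The set $\{g\in B:\chi(g\omega)=\chi(\omega)\}$ always contains $B_\omega$. By the colouring fact, some $\chi^*$ makes it equal to $B_\omega$ everywhere. Where the inclusion is strict, replacing $\chi$ by $\chi^*$ raises $h_0$ by at least $2$ and changes the term with $\psi$ by at most $2$. So both suprema may be restricted to $\chi=\chi^*$. Taking $\iota=\one_A$ then shows that $H_1(S)-H_0(S)=J(S)$.

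\ppn \emph{Step 4: the tables.} Call $(x,y,z)\in\Xs^3$ \emph{diagonal} if $x=y=z$. Call it \emph{consistent} if it is not diagonal, and $y_g=x_{ga}$ and $z_g=x_{gb}$ whenever the indices concerned lie in $B$. Let $C=\max_{i,x}|h_i(x)|$ and $M=2C|B|$. Define
\[ c_i(x,y,z)=\begin{cases}M&\text{on diagonal cells,}\\-M-h_i(x)&\text{on consistent cells,}\\0&\text{elsewhere.}\end{cases} \]
We show that $\kappa_S(c_i)=2M+H_i(S)$, which gives (\ref{eqn:diff}).

\ppn Take $f_1=f_2=f_3=\hat\xi$ with $\xi=(\chi^*,\iota)$. The first cell in (\ref{eqn:kappaT}) is diagonal. The second is not, because $a$ or $b$ moves $\omega$, and so it is consistent. Hence $\kappa_S(c_i)\geq2M+H_i(S)$.

\ppn For arbitrary labellings, let $E$ be the set of $\omega$ where the first cell is not diagonal or the second is not consistent. The integrand equals $2M+h_i(f_1)$ off $E$, and is at most $M+C$ on $E$. Put $\xi(\omega)=f_1(\omega)_e$. If $\omega,a\omega\notin E$ and $g,ga\in B$, then
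\[ f_1(a\omega)_g=f_2(a\omega)_g=f_1(\omega)_{ga}. \]
The equality of the outer terms holds likewise for $b$, and therefore for $a^{-1}$ and $b^{-1}$. Suppose that $g\omega\notin E$ for all $g\in B$. Removing the letters of a reduced word one at a time from the right gives $f_1(\omega)_g=f_1(g\omega)_e$ for all $g\in B$, that is, $f_1(\omega)=\hat\xi(\omega)$. The excluded set $E'=\bigcup_{g\in B}g^{-1}E$ contains $E$ and has measure at most $|B|\mu(E)$. Thus the integrand is everywhere at most
\[ 2M+h_i(\hat\xi)+2C\,\one_{E'}-M\one_E. \]
By the choice of $M$, its integral is at most $2M+H_i(S)$. \qed

\end{document}
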